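# Exact Isotonic Regression and Minimum-Cost Flow Without Storing the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact isotonic regression on large data sets is limited by memory, because the $m$ order constraints can far outnumber the $n$ observations. We give a randomized decomposition that finds the exact fit in time $m\,\mathrm{polylog}\,n+n^{1+o(1)}$ with only $n^{1+o(1)}$ words of memory, for every partial order and polynomially bounded integer data. The constraints are read one observation at a time and are never stored. The same bounds hold for minimizing any sum of convex functions of pairwise differences, and for maximum flow and minimum-cost flow with capacities, on networks of any density.

## 1 Introduction

Suppose that responses $y_1,\dots,y_n$ are observed at $n$ partially ordered points, and let $\mathcal I$ list the pairs $(i,j)$ for which the fit at $i$ may not exceed the fit at $j$. Isotonic regression [1] computes the solution $\hat y$ of

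$$\text{minimize }\sum_i (v_i-y_i)^2\quad\text{subject to } v_i\le v_j\ \ \forall (i,j)\in\mathcal I. \tag{1}$$

The answer has size $n$, but there can be of order $n^2$ constraints. Luss, Rosset and Shahar [2] solve (1) through a sequence of network flow problems, and note that these networks may not fit in memory. Their remedy is to solve small pieces of a network and fix some variables after each one. This succeeds in their experiments, but in the worst case the full network must still be solved. We ask whether some decomposition always succeeds. Can the fit be found in about the time needed to read the constraints, and about the memory needed to hold the answer?

We treat a more general problem [3]. Given a set $V$ of $n$ nodes, one of them called $0$, and a multiset of arcs with integer-valued convex costs $\varphi_e$,

$$\text{minimize }\sum_{e=(u,v)}\varphi_e(x_u-x_v)\quad\text{subject to } x\in\mathbb Z^V,\ x_0=0,\ \|x\|_\infty\le U. \tag{2}$$

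Each node $u$ has a read-only list of length $\ell_u\ge1$ that contains the arcs at $u$ and possibly blank entries. Reading this list is a *scan* of $u$, and $m=\sum_u\ell_u$. The lists may lie on disk or be generated on demand, for example by comparing one observation with all the others. We assume that $m$, $U$ and the costs on $[-2U,2U]$ are bounded by $n^{O(1)}$, and that a cost can be evaluated in polylogarithmic time.

Running time alone is well understood. Problem (1) was solved by parametric cuts in [4] and in $\tilde O(m^{3/2})$ time in [5]. Minimum-cost flow takes $\tilde O(m+n^{3/2})$ time [6] or $m^{1+o(1)}$ time [7], and a recent preprint [8] obtains near-linear time. To our knowledge, none of these algorithms has a memory bound below $m$. Known methods with less memory are slower or more special. In fixed dimension the order can be compressed [9]. Scaling solves the assignment problem in $\tilde O(m\sqrt n)$ time while keeping a matching and node prices [10]. In the more restrictive streaming model, bipartite matching takes $\tilde O(n)$ space and $n^{3/4+o(1)}$ passes [11], and minimum-cost flow takes $\tilde O(n^{3/2})$ space and $\tilde O(\sqrt n)$ passes [12]. A recent transport solver uses linear memory but claims no time bound [13].

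### 1.1 Contribution

We solve (2) exactly, with high probability, in **$\tilde O(m)+n^{1+o(1)}$ time and $n^{1+o(1)}$ words of memory** (Theorem 8). Exact isotonic regression and minimum-cost flow follow with the same bounds. The time is optimal up to logarithmic factors whenever $m\ge n^{1+\Omega(1)}$. The algorithm chooses the order of its scans, so it is not a few-pass streaming algorithm.

The main idea is to make a family of node partitions part of the optimization. Separating the ends of an arc doubles a barrier term on that arc, while splitting a cluster earns a reward. At a local minimum, every cluster is well connected and every nearly tight arc lies inside a cluster of fine scale. Every arc weight can be recomputed from short labels at its ends, and the decrease of one potential pays for all the scans.

Several ingredients come from earlier work. Descent along minimum-ratio cuts, and the data structure we use for it, are from [14], which builds on [7]. Barriers of total weight $\tilde O(n)$ appear in [15], and expanders are used to track changing slacks in [6]. Multipliers on separated edges also occur in [8]. The reward for splitting is the usual potential for expander decompositions [16], and Section 3.2 adapts expander pruning [17].

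Section 2 presents the algorithm and proves convergence. Section 3 solves its two subproblems, and Section 4 derives the complexity. Section 5 gives the applications, and Section 6 concludes.

### Notation

$\tilde O$ hides powers of $\log n$, and $\log$ has base two. High probability means $1-n^{-C}$ for any fixed $C$. We write $\operatorname{osc}x=\max_u x_u-\min_u x_u$ and $\mu(S)=\sum_{u\in S}\mu_u$. For arc weights $\omega$, the total weight between $S$ and $S'$, in either direction, is $\omega(S,S')$. The net outflow of a flow $f$ is $\operatorname{div}f$. A word has $O(\log n)$ bits.

## 2 Partitioning Algorithm

We first define the potential, then give an algorithm that decreases it, and finally show that each run of the algorithm reduces the optimality gap.

### 2.1 Structure

Section 4 reduces (2) to the minimization over $x\in\mathbb R^V$ of

$$F(x)=b^Tx+\sum_{e=(u,v)}a_e|s_e|,\qquad s_e=x_u-x_v-c_e. \tag{3}$$

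Here the data are polynomially bounded integers, $a_e\ge1$, and $\sum_u b_u=0$. The minimum $F^*$ is attained, and for a known $R=n^{O(1)}$,

$$F(0)-F^*\le R,\qquad \operatorname{osc}x\le R+F(x)-F^*\quad\forall x. \tag{4}$$

A *round* starts from a point with $F(x)-F^*\le\Gamma$, where $n^{-O(1)}\le\Gamma\le R$. Choose integers $k,J=O(\log n)$ and scales $\rho_j=2^j\rho_0$ such that

$$(4/3)^k>mn^6,\qquad \rho_0\le \frac{\Gamma}{mn^6\max_e a_e},\qquad \rho_J\ge6R.$$

Set

$$I=kJ+1,\quad D=64I\lceil\log n\rceil,\quad M=(8k+1)Dn,\quad \tau=\frac{\Gamma}{8kDn},$$

$$\Lambda=7000k^2D,\qquad\theta=\frac{\chi}{40\Lambda},\qquad \xi=3200k^2\theta^2 .$$

The number $\chi=1/\mathrm{polylog}\,n\le 1$ is fixed in Section 3.2 and depends only on $D$ and $n$. Note that $2D\xi\le1/4$. We take $n$ large enough that $4M\le n^2$ and $2^{-k}\le\chi$.

The round maintains integer *masses* $1\le\mu_u\le n^2$ and $I$ partitions of $V$ into *clusters*. There are $k$ partitions of scale $\rho_j$ for each $0\le j<J$. The last partition has scale $\rho_J$ and always equals $\{V\}$. Clusters of different partitions are regarded as distinct.

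For $e=(u,v)$, let $t_{ej}\le k$ count the partitions of scale $\rho_j$ that separate $u$ from $v$. Define

$$w_{ej}(\sigma)=\frac{2^{t_{ej}}(1+\sigma/\rho_j)^{-k}}{m\mu_u\mu_v},\qquad w_e(\sigma)=\sum_{j<J}w_{ej}(\sigma),\qquad B_e(s)=\min_{\sigma\ge|s|}\Big(\frac{a_e\sigma}{\tau}+w_e(\sigma)\Big).$$

The function in parentheses is strictly convex, and by the choice of $\rho_0$ its derivative at $0$ is negative. It therefore has a minimizer $\sigma_e^\circ>0$, and the minimum defining $B_e(s)$ is attained at $\sigma_e=\max(|s|,\sigma_e^\circ)$. It follows that $B_e$ is convex and continuously differentiable, with

$$B_e'(s)=\operatorname{sign}(s)\Big(\frac{a_e}\tau-\beta_e\Big),\qquad \beta_e=\sum_{j<J}\frac{k\,w_{ej}(\sigma_e)}{\rho_j+\sigma_e}=\min\Big(\frac{a_e}\tau,\,-w_e'(|s|)\Big). \tag{5}$$

Written without arguments, $\sigma_e$ and $\beta_e$ are taken at $s=s_e$, and $w_{ej}$ and $w_e$ at this $\sigma_e$. Put $\deg u=\sum_{e\ni u}w_e$, $W=\sum_e w_e$ and $G=(F(x)-F^*)/\tau$. The potential is

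$$\Phi=\frac{b^Tx-F^*}{\tau}+\sum_eB_e(s_e)+\sum_{\text{clusters }X}\mu(X)\log\mu(X)+\mu(V)\ \ge\ G+W+\mu(V). \tag{6}$$

### 2.2 Partitioning

We cannot afford to rescan a node whenever it moves, so we track its motion relative to its clusters. Give each cluster $X$, of scale $\rho_X$, a new vertex called its *hub*, with a coordinate $z_X$. Join each $u\in X$ to the hub by a *spoke* of capacity $\mu_u/\rho_X$. This *hub graph* has $nI$ edges. For a change $(\delta,\zeta)$ of $(x,z)$, define

$$N(\delta,\zeta)=\sum_X\sum_{u\in X}\frac{\mu_u}{\rho_X}|\delta_u-\zeta_X|.$$

Each spoke stores an offset $o_{uX}$, and its *drift* is $d_{uX}=x_u-z_X-o_{uX}$. The *label* of $u$ consists of its mass, cluster names and offsets. To *touch* $u$ is to reset its offsets so that all its drifts vanish. A label changes only when its node is touched.

Order the partitions by increasing scale. The *home* of $e=(u,v)$ is the first cluster $X$ containing both ends. Define the *stale* value

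$$\hat s_e=o_{uX}-o_{vX}-c_e=s_e-d_{uX}+d_{vX}.$$

Let $\hat w_{ej}$ and $\widehat{\deg}\,u$ be the weights and degrees computed from $\hat s$, and let $f_e=B_e'(\hat s_e)$. The stale values of an arc depend only on its data and on two labels, so they need not be stored. One scan of each touched node finds all changes to them and updates the stale degrees.

The algorithm decreases the surrogate $\Psi=\Phi-\sum_e\Delta_e+Q$, where

$$\Delta_e=B_e(s_e)-B_e(\hat s_e)-f_e(s_e-\hat s_e)\ge0,\qquad Q=\Lambda\sum_X\sum_{u\in X}\mu_u\Big(\frac{d_{uX}}{\rho_X}\Big)^2 .$$

For fixed labels, $\Psi$ is a quadratic function of $(x,z)$ with gradient $b/\tau+\operatorname{div}f+\nabla Q$. Two subproblems are needed.

**Cluster test.** This is called only when $\widehat{\deg}\,u\le D\mu_u$ for all $u$. It considers clusters $X$ of scale $\rho_j$, $j<J$, and nonempty sets $S\subset X$ with $\mu(S)\le\mu(X)/2$. It either returns such a set with $\hat w_{\cdot j}(S,X\setminus S)\le\mu(S)/4$, or certifies that all such sets have $\hat w_{\cdot j}(S,X\setminus S)\ge4\chi\mu(S)$.

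**Descent test.** This does one of the following.

- It names a node $u$ with $|d_{uX}|\ge\theta\rho_X$ for some $X$.
- It *moves* $(x,z)$ and decreases $\Psi$ by at least a fixed amount $n^{-o(1)}$. Each drift changes by at most $\theta\rho_X$ and stays in $[-2\theta\rho_X,2\theta\rho_X]$.
- It certifies that $|\nabla\Psi^T(\delta,\zeta)|\le(\chi/8)N(\delta,\zeta)$ for all $(\delta,\zeta)$.

---

**Algorithm 1** One round

**Require:** $x$ with $F(x)-F^*\le\Gamma$.

1. Set $\mu_u=\lceil n\ell_u/m\rceil$, all partitions to $\{V\}$, and all drifts to zero.
2. If some $u$ has $\widehat{\deg}\,u>D\mu_u$, *double* $\mu_u$, touch $u$, and repeat this step.
3. If the cluster test returns $S\subset X$, *split* $S$ off as a new cluster of that partition, touch the nodes of $S$, and go to 2.
4. Call the descent test. If it names a node, touch that node. Unless it certifies, go to 2.
5. **Return** $x$.

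---

### 2.3 Convergence

The first lemma shows that the barrier keeps the stale values accurate.

**Lemma 1** *Suppose that $W\le n^2$ and $|d_{uX}|\le2\theta\rho_X$ on all spokes. Let $\rho$ be the scale of the home of $e$. Then $\rho\beta_e\le4kw_e$. If $s_e$ is replaced by any $s$ with $|s-s_e|\le4\theta\rho$, such as $\hat s_e$, then each $w_{ej}$ changes by a factor in $[1/2,2]$, and*

$$|B_e'(s)-B_e'(s_e)|\le200k\theta\beta_e .$$

*Moreover, $\Delta_e\le\xi w_e$.*

**Proof.** If $\rho=\rho_j$ with $j\ge1$, then $t_{e,j-1}=k$. From $w_{e,j-1}\le n^2$ we get

$$\Big(\frac2{1+\sigma_e/\rho_{j-1}}\Big)^k\le mn^6<(4/3)^k,$$

so $\sigma_e>\rho/4$. Thus $\rho\le4(\rho_0+\sigma_e)$ in all cases, and (5) gives $\rho\beta_e\le4kw_e$.

Replacing $s_e$ by $s$ multiplies each $\rho_j+\sigma_e$ by a factor within $1\pm16\theta$. Hence it multiplies each $w_{ej}$, and $\beta_e$, by a factor within $1\pm64k\theta$. The bound on $B_e'$ follows from (5). If $s$ and $s_e$ have opposite signs, compare both with $0$, which loses a factor of at most three. Finally, convexity gives

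$$\Delta_e\le(B_e'(s_e)-f_e)(s_e-\hat s_e)\le800k\theta^2\rho\beta_e\le\xi w_e.\qquad\blacksquare$$

Next, every touch is paid for by a decrease of $\Psi$.

**Lemma 2** *Throughout Algorithm 1, $\Psi$ does not increase, $\Phi-W/2\le\Psi\le M$, and $\Phi\le2M$. Summed over all touches, with values taken just before the operation, $\sum\mu_u\le M/\theta^2$ and $\sum\deg u=\tilde O(n)$.*

**Proof.** Initially $\mu(V)\le2n$ and $\sum_e w_e(|s_e|)\le J$, so

$$\Psi=\Phi\le G+J+2nI\log(2n)+2n\le M.$$

Assume the bounds hold before an operation. Lemma 1 then applies. When a set $S$ is touched, $Q$ does not increase, and $\Delta_e$ changes only on arcs at $S$. The new values of $\Delta_e$ are nonnegative, so $-\sum_e\Delta_e$ increases by at most $\xi\sum_{u\in S}\deg u$. We bound the change in each $B_e$ by keeping the old $\sigma_e$.

*Doubling.* Here $\deg u>D\mu_u/2$. The terms $B_e$ fall by at least $(\deg u)/2$. The last two terms of $\Phi$ rise by at most $4I\mu_u\log n\le(\deg u)/8$. So $\Phi$ falls, and $\Psi$ falls by at least $(\deg u)/4\ge\mu_u$.

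In the remaining operations, $\deg u\le2D\mu_u$ for all $u$.

*Splitting.* The weights $w_{ej}$ between $S$ and $X\setminus S$ double, which costs at most $\mu(S)/2$. Since $\mu(S)\le\mu(X)/2$, the sum over clusters falls by at least $\mu(S)$. So $\Phi$ falls, and $\Psi$ falls by at least $(1/2-2D\xi)\mu(S)\ge\mu(S)/4$.

*Touching a named node.* Here $\Phi$ is unchanged, and $\Psi$ falls by at least $(\Lambda\theta^2-2D\xi)\mu_u\ge\theta^2\mu_u$.

*Moving.* Here $\Psi$ falls, and $W$ at most doubles by Lemma 1.

In every case the new state has $W,\mu(V)\le4M\le n^2$. Lemma 1 applies again and gives $\Psi\ge\Phi-W/2\ge\Phi/2$, which completes the induction. The two sums follow because $\Psi$ falls by at most $M$ in total. ∎

In particular the round terminates. Its output has a smaller gap.

**Theorem 3** *Algorithm 1 returns $x$ with $F(x)-F^*\le\big(1-\frac1{8k+2}\big)\Gamma$.*

**Proof.** Let $x^*$ be a minimizer, $\delta=x^*-x$, $\delta_e=\delta_u-\delta_v$ and $s_e^*=s_e+\delta_e$. Let $\zeta_X$ be a $\mu$-weighted median of $\delta$ on $X$.

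We first bound $N(\delta,\zeta)$. At scale $\rho_j$, $j<J$, the arcs with $\sigma_e>3\rho_j$ have total weight at most $2^k4^{-k}\le\chi$. By the cluster test and Lemma 1, the other arcs put weight at least $\chi\mu(S)$ between $S$ and $X\setminus S$ whenever $\mu(S)\le\mu(X)/2$. Integrating over the level sets of $\delta$ on each side of the median gives

$$\sum_{u\in X}\frac{\mu_u}{\rho_j}|\delta_u-\zeta_X|\le\frac4\chi\sum_{e\subset X}\frac{w_{ej}}{\rho_j+\sigma_e}|\delta_e|.$$

By (4) and Lemma 2, $\operatorname{osc}\delta\le2R+2\tau M\le\rho_J$, so the last partition contributes at most $\mu(V)$. Summing over the $k$ partitions of each scale and using (5),

$$N(\delta,\zeta)\le\mu(V)+\frac4\chi\sum_e\beta_e|\delta_e|. \tag{7}$$

We next bound the derivative of $\Phi$. The drift bounds give $|\nabla Q^T(\delta,\zeta)|\le4\Lambda\theta N$. For an arc with home $X$, we have $|\delta_e|\le|\delta_u-\zeta_X|+|\delta_v-\zeta_X|$, and Lemma 1 gives $|B_e'(s_e)-f_e|\le800k^2\theta w_e/\rho_X$. Since $\deg u\le2D\mu_u$,

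$$\sum_e|B_e'(s_e)-f_e||\delta_e|\le\Lambda\theta N.$$

Together with the descent test and (7), this yields

$$|\nabla_x\Phi^T\delta|\le\Big(\frac\chi8+5\Lambda\theta\Big)N=\frac\chi4N\le\mu(V)+\sum_e\beta_e|\delta_e|. \tag{8}$$

Now $a_e/\tau-\beta_e$ is nonnegative, and is positive only if $\sigma_e=|s_e|$. Also $|s_e^*|\ge|\delta_e|-\sigma_e$ and $\beta_e\sigma_e\le kw_e$. Therefore

$$\frac{a_e}\tau(|s_e^*|-|s_e|)\ge\Big(\frac{a_e}\tau-\beta_e\Big)(|s_e^*|-\sigma_e)+\beta_e(|s_e^*|-\sigma_e)\ge B_e'(s_e)\delta_e+\beta_e|\delta_e|-2kw_e .$$

Sum over the arcs, add $b^T\delta/\tau$, and apply (8). By (6) and Lemma 2,

$$G\le2kW+\mu(V)\le4k(\Psi-G)\le4k(M-G).$$

Hence $\tau G\le\frac{4k}{4k+1}\tau M=\frac{8k+1}{8k+2}\Gamma$. ∎

## 3 Efficient solutions of the subproblems

Since $\ell_u\le\mu_um/n$, scans of total mass $\tilde O(n)$ take $\tilde O(m)$ time. By Lemma 2 this covers the touches. We now show that the two tests also fit the budget.

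### 3.1 The network problem on the hub graph

We use the following data structure, and apply it only to the hub graph. Write $\operatorname{cap}(C)$ for the capacity of the edges leaving $C$.

**Theorem 4** ([14, Section 5]) *Consider a graph with at most $L$ vertices and edges, capacities between $L^{-O(1)}$ and $L^{O(1)}$, a coordinate at each vertex, and a vertex vector $\bar g$ with sum zero. Fix $\varepsilon\in(0,1)$. There is a deterministic data structure, with $\alpha=L^{o(1)}$, that does the following.*

- *It inserts isolated vertices, inserts and deletes edges, transfers an amount of $\bar g$ between two vertices, and reads coordinates.*
- *It maintains an implicit set $C$, the value $\bar g(C)\le0$, and a number $q\ge\operatorname{cap}(C)$, such that $|\bar g(C')|\le\alpha\,(|\bar g(C)|/q)\operatorname{cap}(C')$ for all $C'$.*
- *Given $0<t\le1/q$, it adds $t$ to the coordinates in $C$, up to a common shift of all coordinates. It then reports a set of edges. This set includes every edge whose capacity times coordinate difference has changed by at least $\varepsilon$ since the edge was inserted or last reported.*

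*Any $r$ operations take time $(L+r/\varepsilon)L^{o(1)}$.*

**Proposition 5** *All descent tests of a round take $\tilde O(m)+n^{1+o(1)}$ time and $n^{1+o(1)}$ memory.*

**Proof.** Put $\kappa=\chi/(16\alpha)$ and $\varepsilon=\kappa/(16\Lambda)\le\theta/2$. Direct the spokes toward the hubs. Each spoke keeps a recorded drift $\bar d$, which is set to $d$ when the spoke is reported, and a pending flow $p$. Both start at zero. The data structure holds

$$\bar g=b/\tau+\operatorname{div}f+\operatorname{div}\big(2\Lambda\mu_u\bar d_{uX}/\rho_X^2-p_{uX}\big).$$

When a node is touched, we reset $\bar d$ and $p$ to zero on its spokes and replace those spokes. When this changes $f_e$ by $t$, for $e=(u,v)$ with new home $X$, we add $t$ to $p_{uX}$ and $-t$ to $p_{vX}$. This leaves $\bar g$ unchanged. Whenever $|p|$ exceeds $\kappa/4$ times the capacity of its spoke, we reset it to zero by one transfer.

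If some $|\bar d_{uX}|\ge\theta\rho_X$, the test names $u$. No move has been made since that value was recorded, so it is the true drift. Otherwise, if $\bar g(C)\le-\kappa q$, the test moves $C$ by a power of two in $[\varepsilon/(2q),\varepsilon/q]$. Otherwise it certifies.

A move changes each drift by at most $\varepsilon\rho_X$. Thus $|d-\bar d|\le2\varepsilon\rho_X$ holds even during a move, which gives the required drift bounds. It also shows that $\nabla\Psi-\bar g$ is the divergence of a flow using at most a fraction $\kappa/2$ of each capacity. So a move decreases $\Psi$ by at least $\kappa\varepsilon/4$. When the test certifies, integration over level sets gives

$$|\nabla\Psi^T(\delta,\zeta)|\le(\alpha\kappa+\kappa/2)N\le(\chi/8)N.$$

There are at most $4M/(\kappa\varepsilon)=n^{1+o(1)}$ moves. It remains to count the resets of $p$. By (5) and Lemma 1, a touch changes $f_e$ by at most $4\max(\beta_e^{\rm old},\beta_e^{\rm new})$. In a split, $\beta_e$ and $\sigma_e$ do not decrease, and $w_e$ at most doubles. In the other touches, the home is unchanged and $\beta_e$ does not increase. In either case Lemma 1 bounds the change in $f_e$, times the scale of the new home, by $32kw_e^{\rm old}$. These amounts total $\tilde O(n)$ by Lemma 2, so there are $\tilde O(n/\kappa)$ resets.

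Only moves generate reports, so the data structure runs for $n^{1+o(1)}$ time in all. This also bounds its memory. The remaining work is done during the scans of touched nodes. ∎

### 3.2 Decomposing the clusters

Fix a partition of scale $\rho_j$. Let $\omega_e=\hat w_{ej}$ on arcs inside its clusters, and $\omega_e=0$ on other arcs. Whenever the test is called, the $\omega$-degree of $u$ is at most $D\mu_u$. Within a cluster $X$, write $\omega(\partial S)=\omega(S,X\setminus S)$.

We first examine a cluster from scratch, using an entropy argument for random walks [18] and Cauchy sketches [19].

**Lemma 6** *There are a constant $c>0$ and a number $\eta=\Theta(1/(D^4\log n))$ for which $\tilde O(1)$ scans of each node of $X$, with $\tilde O(|X|)$ memory, find one of the following with high probability:*

*(a) a set $S$ with $c\mu(X)\le\mu(S)\le\mu(X)/2$ and $\omega(\partial S)\le\mu(S)/4$;*

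*(b) a core $A\subseteq X$ with $\mu(A)\ge\frac{31}{32}\mu(X)$, such that $\omega(\partial S)\ge2\eta\min(\mu(S\cap A),\mu(A\setminus S))$ for all $S\subseteq X$.*

**Proof.** Let $P$ be the random walk on $X$ that steps from $u$ to $v\ne u$ with probability $\omega(u,v)/(2D\mu_u)$. It is $\mu$-reversible, and $P(u,u)\ge1/2$. Let $p_u^t=P^t(u,\cdot)$ and $d_t(u,v)=\|p_u^t-p_v^t\|_1$. Let $H_t\in[0,\mu(X)\ln n]$ be the $\mu$-weighted sum of the entropies of the $p_u^t$. By Pinsker's inequality,

$$H_{t+1}-H_t=\sum_{u,v}\mu_uP(u,v)\,\mathrm{KL}(p_v^t\|p_u^{t+1})\ge\frac12\sum_{u,v}\mu_uP(u,v)\|p_v^t-p_u^{t+1}\|_1^2 .$$

The triangle inequality and $P(u,u)\ge1/2$ give

$$\sum_{v\ne u}P(u,v)d_t(u,v)\le\sum_vP(u,v)\|p_v^t-p_u^{t+1}\|_1.$$

For $t$ uniform in $\{0,\dots,T-1\}$, Cauchy–Schwarz therefore yields

$$\mathbb E\sum_e\omega_ed_t(e)\le D\mu(X)\sqrt{2\ln n/T}. \tag{9}$$

If $Z$ has independent standard Cauchy entries, then $(P^tZ)_u-(P^tZ)_v$ is Cauchy with scale $d_t(u,v)$. Medians of absolute values over $O(\log n)$ such vectors estimate all the distances within a factor two, with high probability. Each multiplication by $P$ takes one scan of each node.

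A trial draws $t$, and draws a node $a$ with probability proportional to its mass. Let $A$ consist of the nodes at estimated distance at most $1/4$ from $a$. Return $A$ if it has the mass required in (b). Otherwise take a fresh $Z$, round $P^tZ$ to a randomly shifted unit grid, and color the occupied cells by independent fair coins. Return the lighter color class $S$ if it satisfies (a).

A returned core is valid. For any $S\subseteq X$, since $P$ is a contraction in $L^1(\mu)$,

$$\sum_u\mu_u|1_S(u)-p_u^t(S)|\le T\omega(\partial S)/D.$$

Every $u\in A$ has $|p_u^t(S)-p_a^t(S)|\le1/4$. If $p_a^t(S)\le1/2$, each $u\in S\cap A$ contributes at least $\mu_u/4$ to the sum. Otherwise each $u\in A\setminus S$ does. This proves (b) with $\eta=1/(8T)$.

For the success probability, fix $t$ and draw two independent nodes according to mass. Suppose their distance exceeds $1/8$ with probability at most $1/64$. Then, given accurate estimates, Markov's inequality shows that a core is returned with probability at least $1/2$. In the opposite case, the two nodes get different colors with probability at least $\frac1{64}\cdot\frac1{16}\cdot\frac12$. Then $\mathbb E\mu(S)\ge2^{-12}\mu(X)$, so $\mu(S)\ge c\mu(X)$ with probability at least $c=2^{-13}$.

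An arc $e$ is cut with probability at most $\mathbb E\min(1,d_t(e)|Z_u|)\le\sqrt{2d_t(e)}$. By (9) and Cauchy–Schwarz,

$$\mathbb E\,\omega(\partial S)\le2D\mu(X)(\ln n/T)^{1/4}.$$

Take $T$ to be a large constant times $D^4\ln n$. Then $\omega(\partial S)>c\mu(X)/4$ has probability at most $c/2$. Each trial thus succeeds with constant probability, and $O(\log n)$ trials suffice. ∎

This *rebuild* is too costly to run after every touch. Between rebuilds we use a flow that is represented by node heights alone.

**Proposition 7** *For some $\chi=1/\mathrm{polylog}\,n$ depending only on $D$ and $n$, all cluster tests of a round take $\tilde O(m)+n^{1+o(1)}$ time and $\tilde O(n)$ memory, and are correct with high probability.*

**Proof.** We keep the labels from the previous call, so one scan of each touched node finds all changes in $\omega$. A cluster without a core is rebuilt, and in case (a) the test returns the set found.

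When a core $A$ is found, freeze the values $\nu_u=\mu_u1_A(u)$. Let $\lambda_u$ be the total of all later decreases in the weights of arcs at $u$, and put

$$r_u=\eta(\mu_u-\nu_u)+\min(\lambda_u,D\mu_u)\le2D\mu_u .$$

The core is discarded when $r(X)>\eta\mu(X)/8$. While it is kept, $\nu(X)\ge\frac78\mu(X)$. Hence any $S\subset X$ with $\mu(S)\le\mu(X)/2$ had cut weight at least $\eta\nu(S)$ at the rebuild. Subtracting the weight lost since then gives

$$\omega(\partial S)\ge\eta\mu(S)-r(S). \tag{10}$$

*Heights.* Let $\gamma=\eta/(8D)$ and $H=1+\lceil128D^2\ln n/\gamma\rceil$. Keep heights $h_u\in\{0,\dots,H\}$, which are zero after a rebuild, together with

$$\mathrm{out}_u=\gamma\sum_v\omega(u,v)(h_u-h_v).$$

Raise $h_u$ by one if $h_u<H$ and $r_u-\mathrm{out}_u>\eta\mu_u/2$. Lower it by one if $h_u>0$ and $r_u-\mathrm{out}_u<\eta\mu_u/4$. Each change takes one scan of $u$ and decreases

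$$\mathcal E=\frac\gamma2\sum_{e=(u,v)\subset X}\omega_e(h_u-h_v)^2-\sum_{u\in X}\Big(r_u-\frac38\eta\mu_u\Big)h_u$$

by at least $\eta\mu_u/8-\gamma D\mu_u/2=\eta\mu_u/16$. Continue until no change applies.

*If no height equals $H$*, then every $S$ satisfies

$$r(S)-\eta\mu(S)/2\le\mathrm{out}(S)\le\gamma H\omega(\partial S).$$

With (10), this certifies the cluster for $\chi=\eta/(8+8\gamma H)$.

*If some height equals $H$*, let $S_i=\{u:h_u\ge i\}$. Since $\mathrm{out}(S_1)\ge0$, we have $\eta\mu(S_1)/4\le r(X)$, and so $\mu(S_1)\le\mu(X)/2$. We claim that $\omega(\partial S_i)\le\mu(S_i)/4$ for some $1\le i\le H$.

Suppose not. For $0\le i<H$, put $g=(h-i)_+$ and $A_i=\sum_u\mu_ug_u$. Nodes of positive height have $\mathrm{out}_u\le r_u$, so

$$\gamma\sum_e\omega_e(g_u-g_v)^2\le\sum_ug_u\,\mathrm{out}_u\le2DA_i.$$

Summing the cut weights over the levels above $i$ and applying Cauchy–Schwarz,

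$$A_i/4\le\sum_e\omega_e|g_u-g_v|\le\sqrt{D\mu(S_{i+1})\cdot2DA_i/\gamma}.$$

Thus $A_i-A_{i+1}=\mu(S_{i+1})\ge\gamma A_i/(32D^2)$. It follows that $1\le A_{H-1}\le n^{-4}A_0\le H/n^2$, which is false for large $n$. This proves the claim. We find the set by scanning levels downward from $H$ and stopping at the first that qualifies. Only nodes of the returned set are scanned, and these are about to be touched.

*Cost.* A rebuild uses scans of mass $\tilde O(\mu(X))$. For a new cluster, charge this to the initialization or to the split that created it. After an outcome (a), charge the next rebuild to the set that was split off and to any doublings since.

Consider a discarded core that was built when $X$ had mass $\mu^0$. If $\mu(X)<\mu^0/2$, charge the rebuild to the nodes that have left. Otherwise the $r_u$ have increased by at least $\eta\mu(X)/8-\eta\mu^0/32\ge\eta\mu(X)/16$ in total. A touch of $u$ adds only $O(D\mu_u)$ to them. By Lemma 2, all rebuilds together use scans of mass $\tilde O(n)$.

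Between rebuilds, $\mathcal E$ starts at zero and is at least $-H\mu(X)$ whenever heights change. Touching or removing $u$ increases it by $O(DH^2\mu_u)$. Hence the height changes also use scans of mass $\tilde O(n)$. A call with no changes to process takes constant time. Each rebuild uses fresh randomness, so a union bound gives correctness. ∎

## 4 Complexity of the partitioning algorithm

We now combine the rounds and return to general convex costs.

**Theorem 8** *Problem (2) can be solved exactly, with high probability, in $\tilde O(m)+n^{1+o(1)}$ time and $n^{1+o(1)}$ words of memory. The algorithm reads $\tilde O(m)$ list entries.*

**Proof.** First consider (3) under assumption (4). Start from $x=0$ and $\Gamma=R$. By Theorem 3, $O(\log^2n)$ rounds give $F(x)-F^*\le n^{-C}$. Lemma 2 and Propositions 5 and 7 bound the cost of each round.

It suffices to compute the stale values and sketches to a small inverse-polynomial additive error. The weight comparisons and gradient tests above all have slack, and all capacities are at least $n^{-O(1)}$. Errors in stale values do not accumulate, because these values are recomputed deterministically from the labels. Thus $O(\log n)$-bit arithmetic is enough.

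Draw $t$ uniformly from $[0,1)$ and set $x'_u=\lfloor x_u+t\rfloor$. Each difference $x_u-x_v$ is rounded without bias to an adjacent integer, and each $c_e$ is an integer. Hence $\mathbb EF(x')=F(x)$. Applied to a minimizer, this shows that $F^*$ is attained at an integer point. Applied to the computed $x$, it shows that $x'$ is optimal with probability at least $1-n^{-C}$.

Next consider an objective of the form (3) on the box $x_0=0$, $\|x\|_\infty\le U$. For each $v\ne0$ add the terms

$$Z\big(|x_v-x_0-U|+|x_v-x_0+U|\big),\qquad Z=2+\|b\|_1+2\sum_ea_e .$$

Translate $x$ so that $x_0=0$. If $\|x\|_\infty=U+t$ with $t>0$, clipping to the box lowers the new objective by at least $Zt$. So its minimizers lie in the box, and (4) holds for a polynomially bounded $R$.

Finally, let $\mathcal F$ be the objective of (2), with each $\varphi_e$ extended linearly between integers and beyond $\pm2U$. Given a feasible $x$, let $t_e=x_u-x_v$. Let $\tilde\varphi_e$ interpolate $\varphi_e$ linearly at $t_e$ and at $t_e\pm2^i$, for $1\le2^i\le8U$. Then $\tilde\varphi_e\ge\varphi_e$ on the box.

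For an integer $1\le\delta\le4U$, choose a power of two $q\in[\delta/2,\delta]$. Convexity gives

$$\tilde\varphi_e(t_e+\delta/2)-\varphi_e(t_e)\le\frac\delta2\cdot\frac{\varphi_e(t_e+q)-\varphi_e(t_e)}q\le\frac{\varphi_e(t_e+\delta)-\varphi_e(t_e)}2,$$

and negative $\delta$ is symmetric. So the interpolated objective at $(x+x^*)/2$ is at most $(\mathcal F(x)+\mathcal F(x^*))/2$, where $x^*$ solves (2).

After multiplication by a power of two, the interpolated objective has the form (3), up to a constant. It has $O(\log n)$ parallel arcs for each original arc, and these are generated during scans from the stored $x$. Its integer minimizer on the box therefore halves the gap in $\mathcal F$. The gap is a polynomially bounded integer, so $O(\log n)$ repetitions make it zero. ∎

## 5 Applications

### 5.1 Isotonic regression

**Corollary 9** *For polynomially bounded integer responses, the exact solution of (1) is found with high probability within the bounds of Theorem 8.*

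**Proof.** Let $Y\ge1$ be an integer bound on the $|y_i|$, and put $K=100n^5Y$. Add a node $0$ and minimize

$$\sum_i(x_i-x_0-Ky_i)^2+(nK^2Y^2+1)\sum_{(i,j)\in\mathcal I}(x_i-x_j)_+$$

over integer vectors with $x_0=0$ and $\|x\|_\infty\le KY$. Comparison with $x=0$ shows that the minimizer is isotonic. The vector $\lfloor K\hat y\rfloor$ is also isotonic. Since $\hat y$ is the projection of $y$ onto a convex set,

$$\|x/K-\hat y\|^2\le\|x/K-y\|^2-\|\hat y-y\|^2\le4nY/K=(5n^2)^{-2}.$$

Each value of $\hat y$ is the mean response on its level set, so distinct values differ by at least $n^{-2}$. Sort $x/K$, cut at the gaps larger than $1/(2n^2)$, and average $y$ within each group. This gives $\hat y$. ∎

Other convex losses, Lipschitz constraints and penalties on order violations are also instances of (2), on any grid of polynomial resolution.

Reading $\Omega(m)$ entries is necessary. Take binary responses, with every constraint directed from a zero to a one. The fit is then $y$, and reversing any single constraint changes it.

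### 5.2 Network flows

An optimal flow can have $m$ nonzero values, so it is written to a write-only output.

**Corollary 10** *For a feasible minimum-cost flow problem with polynomially bounded integer capacities, costs and demands, an optimal integer flow is output with high probability within the bounds of Theorem 8. This includes maximum flow.*

**Proof.** The problem is to minimize $c^Tf$ subject to $\operatorname{div}f=d$ and $0\le f_e\le U_e$. Let $K=1+2\sum_eU_e$. Let $\psi(r)$ equal $0$ for $r\le0$, $r^2$ on $[0,K]$, and $2Kr-K^2$ for $r\ge K$. Minimize

$$\mathcal G(x)=\sum_eU_e\psi(r_e)-2Kd^Tx,\qquad r_e=x_u-x_v-nKc_e,$$

over integer vectors. A feasible flow $f^\circ$ shows that $\mathcal G$ is bounded below, since $U_e\psi(r)\ge f_e^\circ(2Kr-K^2)$. Once a gap between consecutive sorted coordinates exceeds $K(n\|c\|_\infty+1)$, the function $\mathcal G$ is affine, and hence nondecreasing, in that gap. So a global minimizer lies in a polynomially bounded box, and Theorem 8 finds one.

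Put $f_e=U_e\psi'(r_e)/(2K)\in[0,U_e]$, so that $\nabla\mathcal G=2K(\operatorname{div}f-d)$. Optimality under unit changes of $x_v$, with $\psi''\le2$, gives $|\partial_v\mathcal G|\le\sum_{e\ni v}U_e$. Hence $\|\operatorname{div}f-d\|_1<1/2$.

Round $f$ in one pass by cycle canceling [20], keeping the fractional arcs as a forest in dynamic trees [21]. When a new arc closes a cycle, push flow around the cycle until a value becomes an integer. Output and discard all integer arcs. This takes $O(m\log n)$ time and $O(n)$ memory, and preserves $\operatorname{div}f$.

At the end, round each forest arc to the nearest integer. Across each tree of the forest, and each side of a forest arc, the net flow was within less than $1/2$ of the integer demand. It now equals that demand, so the resulting flow $f'$ is feasible.

If $f'_e<U_e$ then $r_e<K$, and if $f'_e>0$ then $r_e>0$. Summing these inequalities around a simple residual cycle shows that its cost exceeds $-1$. Costs are integers, so there is no negative residual cycle, and $f'$ is optimal. ∎

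## 6 Conclusion

Exact isotonic regression does not require its constraints to be held in memory. For every partial order, they need only be read a polylogarithmic number of times on average, with working memory almost linear in the number of observations. The same holds for capacitated network flows.

The result is asymptotic: the logarithmic factors are large, and we have not implemented the method. The factor $n^{o(1)}$ enters only through Theorem 4. Replacing it by a power of $\log n$ would give $\tilde O(m)$ time and $\tilde O(n)$ memory, and derandomizing Lemma 6 is the main step toward a deterministic algorithm.
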